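# Exact and Higher-Order Accurate Adaptive Inference for Functionals of M-Estimands under Bounded Importance Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-stabilized estimators give confidence intervals from bandit data, but their coverage is correct only in the limit. With i.i.d. data, coverage can often be improved by several orders or made exact. We show that these improvements can be recovered under arbitrary adaptive sampling, provided that the importance weights are known and bounded and the analyst may randomize. Take any monotone pivot for i.i.d. data from the evaluation policy that is uniformly equivalent to a Wald statistic and has Kolmogorov error $\varepsilon_m$ at sample size $m$. We construct a pivot whose error under every adaptive design is at most $\omega_T\varepsilon_{\lceil T/\omega_T\rceil}$, where $\omega_T\to\infty$ arbitrarily slowly. Under mild consistency conditions, its intervals agree to first order with the stabilized intervals of Leiner et al. (2026). For bounded data, we obtain exact finite-sample coverage for treatment effects, policy values and coefficients of a well-conditioned but misspecified linear regression. For $s$-smooth functions of bounded means ($s>1$), we attain error $T^{(1-s)/2}$ up to logarithms. For the squared norm of an $s$-Hölder response curve on $[0,1]^d$ ($s>d/4$), we attain $T^{1/2-2s/d}$ up to logarithms. Both exponents are minimax for the one-sided error of root-$T$ procedures, even with i.i.d. data.

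## 1 Introduction

Inference after a bandit experiment usually proceeds by reweighting. Each influence function increment is divided by an estimate of its conditional standard deviation, and a martingale central limit theorem is applied to the sum (Hadad et al., 2021; Bibaut et al., 2021). Leiner, Bibaut, Kallus, Ramdas and Khamaru (2026) extended this method to smooth functionals of nonparametric M-estimands. Their aim was an adaptive counterpart of the general theory available for i.i.d. data.

That theory also says how accurate a confidence statement can be. Under smoothness conditions, a two-sided i.i.d. Wald interval has coverage error $O(T^{-1})$, and bootstrap iteration reduces the error further (Hall, 1992). Adaptive sampling breaks these arguments. A policy can choose the skewness of the next increment after seeing the current sum. The two-sided error then rises to order $T^{-1/2}$, even if every nuisance and variance is known (Example 1).

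Existing remedies lose precision or restrict the design. Rejection sampling extracts an i.i.d. sample from the log, but keeps only a fraction $1/B$ of it when the weights are bounded by $B$ (Li et al., 2011). Concentration methods are valid in finite samples, but are conservative and need a bounded, unbiased score (Waudby-Smith et al., 2024). Other guarantees require a stable design (Shen et al., 2026; Guo and Xu, 2026) or a specially regularized algorithm (Halder et al., 2026).

We ask how small the coverage error can be over *all* designs with bounded weights, if the interval must keep the first-order length of the stabilized Wald interval. The answer is essentially the same as for i.i.d. data.

**Table 1.** Coverage error over all designs with known, bounded weights. Logarithmic factors are omitted. Lower bounds concern one-sided errors of root-$T$ procedures.

| Target | Main restriction | Error attained | Lower bound |
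|---|---|---|---|
| Treatment effect, policy value | bounded score | $0$ | |
| Least squares projection coefficient | bounded data, known eigenvalue bound | $0$ | |
| Functional of a parametric M-estimand | bounded derivatives, strongly convex risk | $T^{-\gamma}$, any $\gamma$ | |
| $s$-smooth function of a bounded mean | $s>1$ | $T^{(1-s)/2}$ | same |
| Squared norm of a response curve | $s$-Hölder, $s>d/4$ | $T^{1/2-2s/d}$ | same |

**Summary of Contributions**

1. We prove a **transfer theorem** (Theorem 1). It carries the accuracy of a black-box i.i.d. pivot over to arbitrary adaptive designs at no first-order cost in length. The construction (Theorem 2) needs only a nearly unbiased estimating function.
2. We obtain **exact coverage** for linear targets and for regression coefficients under misspecification (Theorem 3).
3. We determine the **optimal exponent of the coverage error** for two classes of nonlinear functionals (Theorems 4 and 5).

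**Paper Organization** Section 2 describes the problem. Section 3 states the transfer theorem and gives the construction. Section 4 contains the applications and lower bounds, and Section 5 concludes. Appendix A credits the earlier ideas we use. Proofs are in Appendices B and C.

**Notation** We write $Pf=\int f\,dP$ and $\|f\|^2=Pf^2$. The standard normal distribution function is $\Phi$, and $[y]_c$ denotes $y$ clipped to $[-c,c]$. Constants $c,C$ may change between lines and do not depend on $T$, the design or the law of the data.

## 2 Problem Setup

At round $t\le T$ we observe $Z_t=(C_t,A_t,Y_t)$, consisting of a context, an action and an outcome. Let $\mathcal F_t$ be the history. A quantity indexed by $t$ is *predictable* if it is $\mathcal F_{t-1}$-measurable.

**Assumption 1.** Given $\mathcal F_{t-1}$, we have $C_t\sim P_C$, $A_t\sim\pi_t(\cdot\mid C_t)$ and $Y_t\sim P_Y(\cdot\mid C_t,A_t)$, where the policy $\pi_t$ is predictable. There are a fixed evaluation policy $\pi_e$ and a known constant $B$ with $\pi_e\le B\pi_t$. The weights $w_t=\pi_e(A_t\mid C_t)/\pi_t(A_t\mid C_t)$ are observed.

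A *design* is any rule for choosing policies that satisfies Assumption 1. It need not converge, and its policies may be arbitrarily complex. Let $P$ be the law of one observation under $\pi_e$. For a predictable, integrable function $f$,

$$\mathbb E[w_tf(Z_t)\mid\mathcal F_{t-1}]=Pf. \tag{1}$$

The law $P$ belongs to a model $\mathcal M$. The target is a real number $\psi=\Psi(P)$ with influence function $\varphi$, where $P\varphi=0$. In Leiner et al. (2026), $\psi=Pm_{\theta_P}$ for a risk minimizer $\theta_P$.

A *pivot* is a statistic $G(x)$, nonincreasing in the hypothesized value $x$, that may use independent random numbers. Its *error* is

$$\operatorname{err}(G)=\sup_z|\Pr\{G(\psi)\le z\}-\Phi(z)|.$$

The set $\{x:|G(x)|\le z_{1-\alpha/2}\}$ is an interval. Each of its two tail probabilities is within $\operatorname{err}(G)$ of $\alpha/2$.

Our procedures take two predictable inputs. The first is a stabilizing weight $h_t=1/\hat\sigma_t\in[h_0,1/h_0]$, for a constant $h_0>0$. The second is an estimate $\hat\varphi_t$ of $\varphi$. **All our coverage bounds hold for arbitrary inputs.** Their quality matters only for length.

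**Assumption 2 (used only for length).** Let $\sigma_t^2=\mathbb E[w_t^2\varphi(Z_t)^2\mid\mathcal F_{t-1}]$. Then $P\varphi^4\le C$,

$$\frac1T\sum_{t\le T}h_t^2\sigma_t^2\overset p\to1,\qquad\text{and}\qquad \frac1T\sum_{t\le T}\|\hat\varphi_t-\varphi\|^2=o_p\big((\log T)^{-3}\big).$$

Both $P$ and the design may change with $T$. The conditions of Theorem 4 of Leiner et al. (2026) give the first limit, and give the second with the much faster rate $o_p(T^{-1/2})$. Their stabilized statistic agrees to first order with

$$W_T(x)=T^{-1/2}\sum_{t\le T}h_t\{w_t\varphi(Z_t)+\psi-x\}.$$

We call $G$ *Wald-equivalent* if $G(x)-W_T(x)\overset p\to0$ at $x=\psi+u/\sqrt T$, for every fixed $u$. By monotonicity, the convergence is then uniform over bounded $u$. The slope of $W_T$ in $u$ is bounded away from zero, so the endpoints of the two intervals differ by $o_p(T^{-1/2})$.

**Example 1 (Adaptivity degrades the Wald interval).** Let $A\in\{-1,1\}$ and let $\pi_e$ be uniform. Let $Y$ be independent of $A$ and bounded, with a density, mean zero and nonzero third moment. Take $\psi=P[AY]$, $\varphi=AY$ and $h_t=1/\sigma_t$.

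Sample uniformly for $T/2$ rounds, and let $y$ be their contribution to $W_T(\psi)$. Then fix $\pi_t(1)$ at $1/4$ or $3/4$. The two choices give standardized increments with third moments $\pm\kappa$, where $\kappa>0$. Put $g(y)=\Pr(|y+N/\sqrt2|\le z_{1-\alpha/2})$ for a standard normal $N$. By the nonlattice Edgeworth expansion (Feller, 1971, Section XVI.4), the conditional coverage is

$$g(y)\pm\kappa g'''(y)/(12\sqrt T)+o(T^{-1/2}),$$

uniformly in $y$. The first-half increments are symmetric, so $\mathbb Eg(y)=1-\alpha+o(T^{-1/2})$. A design that always picks the unfavorable sign therefore undercovers by at least $cT^{-1/2}$.

## 3 Main Results

**Theorem 1 (Transfer of coverage accuracy).** Suppose that $\sigma=\|\varphi\|\ge c$ and $P\varphi^4\le C$ on $\mathcal M$. Let $G^\circ_m$ be a pivot for $m$ i.i.d. observations from $P$ such that:

- **(1a)** $\operatorname{err}(G_m^\circ)\le\varepsilon_m$ for all $P\in\mathcal M$, where $\varepsilon_m$ is nonincreasing;
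- **(1b)** $G_m^\circ(\psi+v/\sqrt m)=\sigma^{-1}\{m^{-1/2}\sum_{i\le m}\varphi(Z_i)-v\}+o_p(1)$, uniformly over $P\in\mathcal M$ and bounded $v$.

Then, for every sequence $\omega_T\to\infty$, there are pivots $G_T$ with

$$\operatorname{err}(G_T)\le\omega_T\,\varepsilon_{\lceil T/\omega_T\rceil}$$

for every $P\in\mathcal M$, every design and all inputs. Under Assumption 2, $G_T$ is Wald-equivalent.

An exact i.i.d. pivot thus yields an exact adaptive pivot. A polynomial error rate is preserved up to a factor that grows as slowly as we wish. Conversely, $\pi_t\equiv\pi_e$ is itself a design, so worst-case accuracy over designs cannot be better than i.i.d. accuracy. The theorem does not require bounded outcomes or any knowledge of how $G^\circ_m$ works.

The construction has two steps.

### 3.1 Calibrating a sum of small increments

Partition an initial segment of the rounds into consecutive blocks $\mathcal B_1,\dots,\mathcal B_K$. Suppose block $j$ supplies an increment $X_j(x)$ that is nonincreasing in $x$ and satisfies $|X_j(x)|\le\delta$. Define a clock, which does not depend on $x$, by

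$$q_j=\min\Big\{\delta^2,\ \frac1T\sum_{t\in\mathcal B_j}h_t^2w_t^2\hat\varphi_t(Z_t)^2\Big\},\qquad Q_j=\sum_{i\le j}q_i .$$

Let $J$ be the first index with $Q_j\ge1$, or $K$ if there is none. Put $\eta=\delta^{1/4}$ and $r_j^2=1+\eta+\delta^2-Q_j$, so that $r_j^2\ge\eta$ for $j\le J$. Starting from $p_0\in[0,1]$, iterate

$$p_j=p_{j-1}+\gamma_j(p_{j-1})X_j(x),\qquad \gamma_j(p)=\min\Big\{\frac{\Phi'(\Phi^{-1}(p))}{r_{j-1}},\frac p{2\delta},\frac{1-p}{2\delta}\Big\}. \tag{2}$$

Write $\Lambda_x(p_0)=p_J$. Draw an independent uniform variable $U$, and define the *calibrated pivot*

$$G(x)=-\Phi^{-1}\big(\Lambda_x^{-1}(U)\big). \tag{3}$$

Recursion (2) is a betting strategy that tracks the conditional rejection probability of a Gaussian test. Each step is linear in the increment. Consequently, $G(\psi)$ is exactly normal whenever the increments have conditional mean zero, whatever their higher moments (Lemma 1).

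### 3.2 Constructing the increments

For a nonlinear target, the one-step scores do not have conditional mean zero. A black-box i.i.d. procedure may have negligible bias, but it cannot be applied to the full log. We therefore apply it to a vanishing fraction of the data. The rest of the log supplies a control variate with mean exactly zero, which cancels the noise of this small sample.

Let $S_m(x)$ be a function of $m$ observations, possibly randomized, that is nonincreasing in $x$. One may think of $S_m(x)=m(\hat\psi_m-x)$. Choose integers $k\ge\max(2,1/h_0)$ and $n\ge1$, and set

$$K=\Big\lfloor\frac{(1-k^{-1/2})T}{kn}\Big\rfloor,\qquad T_0=Kkn,\qquad\lambda=\frac{\sqrt T}{k^2},\qquad\mathcal N=\Big[\frac{h_0n}2,\frac{2n}{h_0}\Big]\cap\mathbb N .$$

1. **Reserve.** Keep each round $t>T_0$ with probability $w_t/B$. The kept observations form the reserve.
2. **Pairing.** For $t=1,\dots,T_0$, toss a coin $I_t$ with success probability $h_t/k$. On success, take the next unused reserve point and call it $\tilde Z_t$. With $f_t=[\hat\varphi_t]_{\lambda/(2B)}$, put
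$$d_t=T^{-1/2}\{h_tw_tf_t(Z_t)-kI_tf_t(\tilde Z_t)\}.$$
If the reserve is exhausted before round $t$, set $I_t=d_t=0$. In all cases $|d_t|\le1/k$.
3. **Stopping.** Split the first $T_0$ rounds into $K$ blocks of length $kn$. Let $D_j$ be the sum of $d_t$ over block $j$, stopped when its absolute value first exceeds $1/k$. Pairing continues after the sum is stopped.
4. **Batches.** Let $n_j$ be the number of reserve points taken in block $j$. Evaluate $S_{n_j}$ on these points, with fresh random numbers, and put
$$X_j(x)=D_j+\mathbf 1\{n_j\in\mathcal N\}\,kT^{-1/2}[S_{n_j}(x)]_\lambda .$$

Let $G_T$ be the calibrated pivot for these increments, with $\delta=3/k$.

**Theorem 2 (Coverage error is controlled by i.i.d. bias).** Expectations involving $S_m$ below refer to i.i.d. sampling from $P$.

**(a)** For every design and all inputs,

$$\operatorname{err}(G_T)\le\frac{k\sqrt T}{n}\,\beta,\qquad\text{where }\ \beta=\max_{m\in\mathcal N}\big|\mathbb E[S_m(\psi)]_\lambda\big|.$$

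**(b)** Suppose Assumption 2 holds, $k\to\infty$, $k\le\lceil\log T\rceil$ and $T^{1/5}\le n\le T/k^8$. Define

$$\rho_m(u)=S_m(\psi+u/\sqrt T)-\sum_{i\le m}\{\varphi(Z_i)-u/\sqrt T\}.$$

Then $G_T$ is Wald-equivalent provided that, for each fixed $u$ and uniformly over $m\in\mathcal N$,

$$\mathbb E\rho_m(u)^2=o(n/k^3),\qquad \mathbb E\rho_m(u)=o(n/\sqrt T). \tag{4}$$

The bound in (a) contains no normal approximation error and no term that depends on the design. Higher-order adaptive inference is thereby reduced to bias reduction for i.i.d. data.

## 4 Applications

### 4.1 Exact intervals

**Theorem 3 (Exact coverage).** In each case below, there is a pivot with $G_T(\psi)\sim N(0,1)$ exactly, for every $T$, every $P\in\mathcal M$, every design and all inputs.

**(a)** Predictable scores $\hat F_t$ are available with $|\hat F_t|\le M$, for a known constant $M$, and $P\hat F_t=\psi$. The pivot is Wald-equivalent if Assumption 2 holds and $T^{-1}\sum_t\|\hat F_t-\psi-\varphi\|^2=o_p(1/\log T)$.

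**(b)** The target is the first coordinate of $\theta_P=\arg\min_\theta P(Y-\theta^\top V)^2$, where $V\in\mathbb R^d$ is a function of the context and action. Here $|Y|\le1$, $|V|\le1$, and $P[VV^\top]\succeq c_0I$ for a known $c_0>0$. The pivot is Wald-equivalent under Assumption 2.

Part (a) covers the average treatment effect with bounded outcomes. Take $\pi_e$ uniform on $\{0,1\}$ and

$$\hat F_t(z)=\hat\mu_t(c,1)-\hat\mu_t(c,0)+2(2a-1)\{y-\hat\mu_t(c,a)\},$$

where $\hat\mu_t$ is any bounded predictable regression. Policy values are handled in the same way. In part (b), the linear model may be wrong and the other $d-1$ coefficients are unknown.

### 4.2 Optimal rates for nonlinear functionals

We consider two models. Write $\bar s=\lceil s\rceil-1$.

**Model S (smooth function of a mean).** Here $\psi=H(\mu)$ and $\mu=P\xi$, for a known bounded map $\xi$ into a separable Hilbert space. The known function $H$ is $s$-Hölder, with $s>1$, on a ball of fixed radius about each possible $\mu$. This means that its Fréchet derivatives of orders $0,\dots,\bar s$ are bounded, and the last is $(s-\bar s)$-Hölder, with common constants. The influence function is $\varphi=H'(\mu)[\xi-\mu]$.

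**Model Q (quadratic functional of a nonparametric M-estimand).** Actions lie in $[0,1]^d$, $\pi_e$ is uniform, and $Y\in[0,1]$. The response curve $\theta(a)=\mathbb E_P[Y\mid A=a]$ lies in a Hölder ball of known order $s>d/4$ and fixed radius at least one. The target is $\psi=\int\theta^2$, and $\varphi=2\theta(A)\{Y-\theta(A)\}$.

**Theorem 4 (Upper bounds).** There are pivots, Wald-equivalent under Assumption 2, such that uniformly over the model, the design and the inputs,

$$\operatorname{err}(G_T)\le C(\log T)^C\times\begin{cases}T^{(1-s)/2}&\text{in Model S},\\ T^{1/2-2s/d}&\text{in Model Q}.\end{cases}$$

**Corollary 1 (Parametric M-estimands).** Let $\psi=Pm_{\theta_P}$, where $\theta_P$ minimizes $P\ell_\theta$ over a closed ball $\Theta\subset\mathbb R^d$. Suppose the $\theta$-derivatives of $\ell$ and $m$ of each order $j\ge0$ are bounded uniformly in $(\theta,z)$. Suppose also that, for all $P\in\mathcal M$, we have $P\nabla^2\ell_\theta\succeq cI$ on $\Theta$ and $\operatorname{dist}(\theta_P,\partial\Theta)\ge c$. Then for every $\gamma>0$ there is a pivot with error $O(T^{-\gamma})$, uniformly over $\mathcal M$ and all designs, that is Wald-equivalent under Assumption 2.

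In the dynamic pricing problem of Leiner et al. (2026), Corollary 1 covers the price sensitivity of a misspecified logistic model when the features are bounded and well conditioned. Model Q concerns a nonparametric demand curve over a continuum of prices. No Cramér condition is needed, so binary outcomes are allowed.

A lower bound must restrict length, since a pivot that ignores the data can be exact. Fix $z$ and $R$. We say that $G$ is *root-$T$* if, under i.i.d. sampling from every $P\in\mathcal M$ with $\|\varphi\|\ge1/2$,

$$\Pr\{G(\psi-R/\sqrt T)>z\ge G(\psi+R/\sqrt T)\}\ge1/2. \tag{5}$$

A pivot that is Wald-equivalent along all sequences of such laws satisfies (5) for large $R$ and $T$.

**Theorem 5 (Lower bounds).** Consider i.i.d. sampling and let $\varepsilon=\sup_{P\in\mathcal M}|\Pr\{G(\psi)\le z\}-\Phi(z)|$. There is $c>0$, depending on $R$ and the model constants, such that the following hold for all large $T$.

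**(a)** There is an instance of Model S in $\mathbb R^2$, with Hölder constants depending only on $s$, in which every root-$T$ pivot has $\varepsilon\ge cT^{(1-s)/2}(\log T)^{-s/2}$. The function $H$ may depend on $T$.

**(b)** In Model Q, every root-$T$ pivot has $\varepsilon\ge cT^{1/2-2s/d}$.

The exponents in Theorem 4 therefore cannot be improved by removing adaptivity, or by lengthening the interval by a constant factor.

## 5 Conclusion

With known, bounded weights, adaptive sampling leaves the attainable coverage accuracy essentially unchanged, and that accuracy is available at the length of the stabilized Wald interval.

Several limitations remain. The intervals are randomized, although the randomization does not affect their endpoints to first order. We do not claim that the stabilized length is optimal. Our length results keep $B$ fixed, whereas Leiner et al. (2026) allow it to grow. The lower bounds concern individual tails, and total two-sided error may be smaller. Finally, the tuning in Section 3.2 was chosen for the proofs, and we have not studied it numerically.

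## References

- Angelopoulos, A., Bates, S., Fannjiang, C., Jordan, M. and Zrnic, T. (2023). Prediction-powered inference. *Science*.
- Bibaut, A., Chambaz, A., Dimakopoulou, M., Kallus, N. and van der Laan, M. (2021). Post-contextual-bandit inference. *NeurIPS*.
- Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A*.
- Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.*
- Calonico, S., Cattaneo, M. and Farrell, M. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli*.
- Dereziński, M., Warmuth, M. and Hsu, D. (2022). Unbiased estimators for random design regression. *JMLR*.
- Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley.
- Guo, Y. and Xu, Z. (2026). Statistical inference for misspecified contextual bandits. arXiv:2606.22639.
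- Hadad, V., Hirshberg, D., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS*.
- Halder, B., Sengupta, I., Chowdhury, K., Praharaj, S. and Khamaru, K. (2026). Stabilizing bandits using regularization. arXiv:2603.10184.
- Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer.
- Hall, P. and Heyde, C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.
- Hall, P. and Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Ann. Statist.*
- Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.
- Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.*
- Lehmacher, W. and Wassmer, G. (1999). Adaptive sample size calculations in group sequential trials. *Biometrics*.
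- Leiner, J., Bibaut, A., Kallus, N., Ramdas, A. and Khamaru, K. (2026). Adaptive inference for functionals of M-estimands. arXiv:2609.39274.
- Li, L., Chu, W., Langford, J. and Wang, X. (2011). Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*.
- Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. Preprint (cited from memory).
- Romano, J. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.*
- Shafer, G. and Vovk, V. (2001). *Probability and Finance: It's Only a Game!* Wiley.
- Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K. and Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.
- Voráček, V. and Orabona, F. (2025). STaR-Bets: Sequential target-recalculating bets for tighter confidence intervals. Preprint.
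- Waudby-Smith, I., Wu, L., Ramdas, A., Karampatziakis, N. and Mineiro, P. (2024). Anytime-valid off-policy inference for contextual bandits. *ACM/IMS J. Data Sci.*

## A Relationship to Prior Work

**Calibration.** Replicating a Gaussian payoff by linear bets underlies the game-theoretic central limit theorem of Shafer and Vovk (2001). For a bounded i.i.d. mean, Romano and Wolf (2000) constructed conservative intervals of asymptotically efficient length. Voráček and Orabona (2025) use horizon-aware bets and terminal randomization. As we recall it, Martinez-Taboada and Ramdas (2026) attain the Gaussian width for a bounded mean by tracking a Gaussian rejection probability. We regard Section 3.1 and Theorem 3(a) as adaptations of these ideas, and prove what we need from scratch. The main new step is Section 3.2, which removes the need for a bounded, unbiased score.

**Transfer.** Combination tests merge exact stagewise pivots in experiments run in batches (Lehmacher and Wassmer, 1999). Our policies may change every round. The reserve is the replay sample of Li et al. (2011). Improving a small-sample procedure with a mean-zero term from a larger sample is the control variate principle, also used by Angelopoulos et al. (2023).

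**Accuracy.** Bolthausen (1982) showed that martingales can approach normality more slowly than independent sums, even with constant conditional variance. Minimax coverage error for i.i.d. data was studied by Hall and Jing (1995) and Calonico et al. (2022). Our i.i.d. estimating functions use known bias-reduction devices: a determinant identity (see Dereziński et al., 2022), Taylor expansion with sample splitting (Koltchinskii and Li, 2023), and quadratic U-statistics (Bickel and Ritov, 1988; Laurent, 1996). The priors in Theorem 5 are standard moment-matching and random-sign constructions.

## B Deferred Proofs

### B.1 Proof of Theorem 1

We apply Theorem 2 with $n=\lfloor T/k^8\rfloor$. Given $m$ observations, use the first $l=\lfloor\sqrt m\rfloor$ to compute

$$\hat s=\min\big\{C_1,\ \sqrt l\cdot\operatorname{length}\{x:|G_l^\circ(x)|\le1/2\}\big\},$$

where $C_1$ is an upper bound for $\sigma$. By (1b) and monotonicity, $\hat s-\sigma\overset p\to0$ uniformly over $\mathcal M$. Compute $G^\circ_{m-l}$ from the other observations, and put

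$$S_m(x)=\sqrt m\,\hat s\,[G^\circ_{m-l}(x)]_k .$$

**Accuracy.** Given $\hat s$, the map $y\mapsto[\sqrt m\,\hat s[y]_k]_\lambda$ is odd, nondecreasing and bounded by $\lambda$. Its standard normal expectation is zero. Integration by parts and (1a) give $\beta\le2\lambda\max_{m\in\mathcal N}\varepsilon_{m-l}$. For large $T$, Theorem 2(a) therefore yields

$$\operatorname{err}(G_T)\le4k^7\varepsilon_{\lceil h_0n/4\rceil}.$$

This is at most $\omega_T\varepsilon_{\lceil T/\omega_T\rceil}$ if $k$ grows slowly enough. For the finitely many remaining $T$, take $S_m=0$, which gives error zero.

**Length.** Put $N_m=m^{-1/2}\sum_i\varphi(Z_i)-v$ and

$$e(m,k)=\sup_{P\in\mathcal M,\ |v|\le1}\big(\mathbb E\{S_m(\psi+v/\sqrt m)/\sqrt m-N_m\}^2\big)^{1/2}.$$

Fix $k$. The difference $S_m(\psi+v/\sqrt m)/\sqrt m-[N_m]_{\sigma k}$ is bounded and tends to zero in probability by (1b), so it tends to zero in $L^2$. The fourth moments of $N_m$ are bounded. By the central limit theorem, the $L^2$ norm of $N_m-[N_m]_{\sigma k}$ therefore approaches its Gaussian counterpart, which is at most $Ce^{-ck^2}$. Both limits are uniform in $P$ and $v$.

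Hence, for each large $k$, there is $m_k$ such that $e(m,k)\le k^{-5}$ for all $m\ge m_k$. Let $k\le\lceil\log T\rceil$ grow slowly enough that also $h_0n/2\ge m_k$. Taking $v=u\sqrt{m/T}$, which tends to zero, gives $\mathbb E\rho_m(u)^2\le Cnk^{-10}$. Since $n/\sqrt T\asymp\sqrt n\,k^{-4}$, both parts of (4) hold. ∎

### B.2 Proof of Theorem 2

**The reserve.** Fix $t>T_0$, and condition on $\mathcal F_{t-1}$ and the earlier decisions to keep or discard. By (1), the probability that round $t$ is kept and $Z_t\in E$ is $P(E)/B$. This does not depend on the past. The reserve size $N$ is therefore $\mathrm{Binomial}(T-T_0,1/B)$ and independent of $\mathcal F_{T_0}$. Given both, the reserve points are i.i.d. with law $P$.

We may thus regard the reserve as the first $N$ terms of an infinite i.i.d. sequence. This sequence, $N$, $\mathcal F_{T_0}$ and the analyst's remaining random numbers are mutually independent.

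For $t\le T_0$, let $\mathcal G_t$ be generated by $N$, $\mathcal F_t$, the coins and reserve points used through round $t$, and the random numbers used by $S$ in completed blocks. Given $\mathcal G_{t-1}$, the law of $Z_t$ is the same as given $\mathcal F_{t-1}$. The next reserve point has law $P$ and is independent of $I_t$.

**Part (a).** If the reserve is not exhausted, then

$$\mathbb E[d_t\mid\mathcal G_{t-1}]=T^{-1/2}\{h_tPf_t-k(h_t/k)Pf_t\}=0.$$

Otherwise $d_t=0$. By optional stopping, $D_j$ has mean zero given the information at the start of block $j$. Also $|D_j|\le2/k$, so $|X_j(x)|\le3/k$.

The batch sizes are functions of $N$, $\mathcal F_{T_0}$ and the coins. Given these, the batches are independent i.i.d. samples. The conditional mean of $X_j(\psi)$ at the start of block $j$ is therefore at most $k\beta/\sqrt T$ in absolute value. By Lemma 1 and $K\le T/(kn)$,

$$\operatorname{err}(G_T)\le\frac k3\cdot\frac T{kn}\cdot\frac{k\beta}{\sqrt T}\le\frac{k\sqrt T}n\beta .$$

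**Part (b).** Fix $x=\psi+u/\sqrt T$. We first show that, with probability tending to one, the reserve suffices, every batch is used, and no $D_j$ is stopped and no $S_{n_j}(x)$ is clipped.

The reserve has mean size at least $T/(B\sqrt k)$, while the expected demand is at most $T/(h_0k)$. So it suffices with probability tending to one. Given $\mathcal F_{T_0}$, the demand in each block is a sum of independent coins with mean in $[h_0n,n/h_0]$. By Chernoff's bound, all these demands lie in $\mathcal N$ except with probability $2Ke^{-cn}\to0$.

Until the reserve is exhausted, write $d_t=\zeta_t-\tilde\zeta_t+e_t$, where

$$\zeta_t=T^{-1/2}h_tw_t\varphi(Z_t),\qquad\tilde\zeta_t=T^{-1/2}kI_t\varphi(\tilde Z_t).$$

Set $e_t=0$ afterwards. All three sequences are martingale differences. The conditional second and fourth moments of $\zeta_t$ and $\tilde\zeta_t$ are at most $Ck/T$ and $Ck^3/T^2$. By Fact 2, the fourth moments of their maximal within-block partial sums total at most

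$$CK\{(k^2n/T)^2+k^4n/T^2\}\le Ck^3n/T\le Ck^{-5}.$$

These partial sums are thus $o_p(1/k)$, simultaneously over all blocks.

Clipping is a contraction, so $\|f_t-\varphi\|\le\|\hat\varphi_t-\varphi\|+C/\lambda$. By Assumption 2, the total conditional variance of the $e_t$ is at most

$$\frac{Ck}T\sum_t\|f_t-\varphi\|^2=o_p(k^{-2}).$$

By Fact 1, their partial sums are uniformly $o_p(1/k)$, and their squared block sums total $o_p(k^{-2})$.

Let $\rho^{(j)}$ be $kT^{-1/2}\rho_{n_j}(u)$ evaluated on batch $j$, or zero if $n_j\notin\mathcal N$. These variables are independent given the batch sizes. By (4), their conditional second moments total $o(k^{-2})$, and their absolute conditional means total $o(1)$. Hence $\sum_j(\rho^{(j)})^2=o_p(k^{-2})$. By Kolmogorov's inequality, their partial sums are uniformly $o_p(1)$. When $n_j\in\mathcal N$,

$$kT^{-1/2}S_{n_j}(x)=\sum_{t\in\mathcal B_j}\tilde\zeta_t-\frac{kn_ju}T+\rho^{(j)},$$

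which is $o_p(1/k)$ uniformly in $j$. This proves the claim about stopping and clipping.

On the resulting event, the terms $\tilde\zeta_t$ cancel. We obtain the representation (8) of Lemma 3, with

$$R_j=\sum_{t\in\mathcal B_j}e_t+\rho^{(j)}-\frac uT\sum_{t\in\mathcal B_j}(kI_t-h_t).$$

The last terms, stopped when the reserve is exhausted, form a martingale with total variance $O(k/T)$. Therefore $\sum_jR_j^2=o_p(k^{-2})$, and the partial sums of $R_j$ are uniformly $o_p(1)$. Finally $T_0/T\to1$ and $kn/T\le\delta^3$, so Lemma 3 applies. ∎

### B.3 Proof of Theorem 3

Take $k=\lceil\log T\rceil$, increased for small $T$ so that $k\ge\max(2,1/h_0)$.

**Part (a).** Use blocks of one round and no reserve. Set

$$X_t(x)=T^{-1/2}h_tw_t\{\hat F_t(Z_t)-[x]_{M+1}\},\qquad\delta=\max\Big\{\frac3k,\frac{(2M+1)B}{h_0\sqrt T}\Big\}.$$

Since $|\psi|\le M$, identity (1) shows that $X_t(\psi)$ has conditional mean zero. Lemma 1 gives exactness. For $x=\psi+u/\sqrt T$ and large $T$, the remainders in (8) are

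$$R_t=T^{-1/2}h_t\{w_t(\hat F_t-\psi-\varphi)(Z_t)-(w_t-1)u/\sqrt T\}.$$

They are martingale differences with total conditional variance $o_p(1/k)$. Fact 1 and Lemma 3 give Wald-equivalence.

**Part (b).** Put $\Sigma=P[VV^\top]$, so that $\varphi=e_1^\top\Sigma^{-1}V(Y-\theta_P^\top V)$. Let $\tilde V$ be $V$ with its first coordinate replaced by $Y$. Cramer's rule gives $\det P[V\tilde V^\top]=\psi\det\Sigma$.

For i.i.d. pairs of bounded vectors $(u_i,v_i)$ in $\mathbb R^d$,

$$\mathbb E\det\Big(\sum_{i\le l}u_iv_i^\top\Big)=(l)_d\det\mathbb E[uv^\top],\qquad(l)_d=l(l-1)\cdots(l-d+1).$$

Indeed, expand the determinant by linearity in its columns. Terms that repeat an observation vanish, and the other $(l)_d$ terms have independent columns. Consequently,

$$\hat D=\frac{\det\sum_{i\le l}V_iV_i^\top}{(l)_d}\ge0\qquad\text{and}\qquad\hat N=\frac{\det\sum_{i\le l}V_i\tilde V_i^\top}{(l)_d}$$

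are bounded, unbiased estimators of $\det\Sigma$ and $\psi\det\Sigma$.

Given $m$ observations, compute $\hat D_0$ in this way from the first $\lfloor\sqrt m\rfloor$, and put $\hat\kappa=1/\max(\hat D_0,c_0^d)$. Compute $\hat N$ and $\hat D$ from the others. Define

$$S_m(x)=m\hat\kappa\{\hat N-[x]_{1+1/c_0}\hat D\}.$$

This function is nonincreasing in $x$ and bounded by $Cm$. Since $|\psi|\le1/c_0$, we have $\mathbb ES_m(\psi)=0$. Take $n=\lceil T^{1/4}\rceil$. For large $T$, $Cm\le\lambda$ throughout $\mathcal N$, so $\beta=0$. For the remaining $T$, use $S_m=0$. Theorem 2(a) gives exactness.

It remains to check (4). Up to a factor $1+O(1/m)$, $\hat N-\psi\hat D$ is a polynomial in bounded sample moments. It vanishes at the population moments, and its linear term is $\det\Sigma$ times the sample mean of $\varphi$. Thus, in $L^4$,

$$m(\hat N-\psi\hat D)=\det\Sigma\sum_{i\le m}\varphi(Z_i)+O(m^{1/4}),\qquad\hat\kappa\det\Sigma=1+O(m^{-1/4}).$$

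Since $m/\sqrt T\to0$, it follows that $\mathbb E\rho_m(u)^2=O(m^{1/2})$. Moreover,

$$\mathbb E\rho_m(u)=\frac{mu}{\sqrt T}\,(1-\det\Sigma\cdot\mathbb E\hat\kappa)=o(n/\sqrt T).$$

Theorem 2(b) applies. ∎

### B.4 Proof of Theorem 4 and Corollary 1

It suffices to consider large $T$. Take $k=\lceil\log T\rceil$, $n=\lfloor T/k^8\rfloor$ and $S_m(x)=m(\hat\psi_m-x)$. Then $\lambda\ge k^2\sqrt n$, and $\rho_m$ does not depend on $u$. Suppose that, uniformly over $m\in\mathcal N$ and the model:

1. $|\mathbb E\hat\psi_m-\psi|\le b_T$, where $b_T=o(T^{-1/2})$;
2. $\mathbb E\rho_m^2=O(n/k^4)$;
3. $|\hat\psi_m|\le T^C$ and $\Pr(m|\hat\psi_m-\psi|>k^2\sqrt n)\le T^Ce^{-ck^2}$.

Then (4) holds and $\beta\le Cnb_T+T^Ce^{-ck^2}$. Theorem 2 gives Wald-equivalence and

$$\operatorname{err}(G_T)\le Ck\sqrt T\,b_T+T^Ce^{-ck^2}. \tag{6}$$

The last term is smaller than every power of $1/T$. We now construct $\hat\psi_m$. In both models, put $l=\lfloor m/k^4\rfloor$.

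**Model S.** Let $\hat\mu_0,\dots,\hat\mu_{\bar s}$ be means of $\xi$ over disjoint subsamples of size $l$. Let $\hat\mu$ be the mean over all observations not used in $\hat\mu_0$. Define

$$\hat\psi_m=H(\hat\mu_0)+H'(\hat\mu_0)[\hat\mu-\hat\mu_0]+\sum_{j=2}^{\bar s}\frac1{j!}H^{(j)}(\hat\mu_0)[\hat\mu_1-\hat\mu_0,\dots,\hat\mu_j-\hat\mu_0].$$

Set $\hat\psi_m=0$ if $\hat\mu_0$ lies in none of the balls in Model S. This estimator is bounded.

Let $\Delta$ be the largest distance of these sample means from $\mu$. Each has expected distance at most $C/\sqrt l$. McDiarmid's inequality then gives $\Pr(\Delta>y/\sqrt l)\le Ce^{-cy^2}$.

Given $\hat\mu_0$ in the ball about $\mu$, the mean of $\hat\psi_m$ is the Taylor polynomial of $H$ about $\hat\mu_0$, evaluated at $\mu$. Hence property 1 holds with $b_T=Cl^{-s/2}$. The Hölder bounds also give

$$|\hat\psi_m-\psi-H'(\mu)[\hat\mu-\mu]|\le C\Delta^{\min(s,2)}.$$

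When $\Delta$ exceeds the radius of the ball, this follows from boundedness. The difference between $mH'(\mu)[\hat\mu-\mu]$ and $\sum_{i\le m}\varphi(Z_i)$ has second moment $O(l)$. Since $s>1$,

$$\mathbb E\rho_m^2\le C\{l+m^2l^{-\min(s,2)}\}=O(n/k^4).$$

Outside an event of probability $Ce^{-ck^2}$, we have $\Delta\le k/\sqrt l$ and, by Hoeffding's inequality, $|mH'(\mu)[\hat\mu-\mu]|\le k\sqrt n$. There $m\Delta^{\min(s,2)}=o(\sqrt n)$, which proves property 3. Now (6) gives the stated rate.

**Model Q.** Use $l$ observations to form a histogram estimate $\hat\theta$ with values in $[0,1]$ and $\mathbb E\int(\hat\theta-\theta)^2\le Cl^{-c}$. Let $\mathbb P'$ be the empirical measure of the other $m'=m-l$ observations.

Partition $[0,1]^d$ into $L\asymp m/k^4$ equal cubes. Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree at most $\bar s$. Its kernel $\Pi(a,a')$ vanishes across cubes, is bounded by $CL$, and has squared integral at most $CL$. Taylor's theorem gives $\int(\theta-\Pi\theta)^2\le CL^{-2s/d}$. Define

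$$\hat\psi_m=\frac1{m'(m'-1)}\sum_{i\ne j}Y_iY_j\Pi(A_i,A_j)-2\Big(\mathbb P'\hat\theta^2-\int\hat\theta^2\Big).$$

Its mean is $\int(\Pi\theta)^2$. Since $s>d/4$, property 1 holds with $b_T=CL^{-2s/d}$.

By the Hoeffding decomposition, the linear part of $\hat\psi_m$ is $2(\mathbb P'-P)(Y\Pi\theta-\hat\theta^2)$, and its degenerate part has variance $O(L/m^2)$. Comparing with $\varphi=2(Y\theta-\theta^2)$ gives

$$\mathbb E\rho_m^2\le C\{l+L+ml^{-c}+mL^{-2s/d}+m^2L^{-4s/d}\}=O(n/k^4).$$

For property 3, restrict the double sum to the first $\lfloor2m/L\rfloor$ observations in each cube. By Chernoff's bound, this changes the estimator with probability at most $Le^{-ck^4}$. It therefore changes the mean by at most $T^Ce^{-ck^4}$. Given $\hat\theta$, replacing one observation alters $O(m/L)$ summands, each of size $O(L)$. So it changes $m$ times the restricted estimator by $O(1)$. McDiarmid's inequality and $mb_T=o(\sqrt n)$ give property 3. Now (6) gives the stated rate. ∎

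**Corollary 1.** Fix an integer $s>2\gamma+1$. Regard

$$\xi(z)=\big(\theta\mapsto\nabla\ell_\theta(z),\ \theta\mapsto m_\theta(z)\big)$$

as an element of a Sobolev Hilbert space on $\Theta$ whose norm dominates the $C^{s+1}$ norm. It is bounded by assumption.

Let $(f,g)$ lie in a sufficiently small ball about $P\xi$. Then $f$ is strongly monotone on $\Theta$ and points outward on the sphere of radius $c/2$ about $\theta_P$. It thus has a unique zero $\theta(f)$. By the implicit function theorem, $H(f,g)=g(\theta(f))$ has uniformly bounded derivatives through order $s$.

We have $H(P\xi)=\psi$, and differentiation gives the usual influence function

$$m_{\theta_P}-\psi-(P\nabla m_{\theta_P})^\top(P\nabla^2\ell_{\theta_P})^{-1}\nabla\ell_{\theta_P}.$$

Theorem 4 for Model S now applies. ∎

### B.5 Proof of Theorem 5

Both parts use Lemma 4, with binary outcomes and no contexts.

**Part (a).** Let $A$ be uniform on $\{1,2\}$, with outcome means $\tau$ and $\vartheta$. Take $\xi=(2Y\mathbf 1\{A=1\},2Y\mathbf 1\{A=2\})$, so that $\mu=(\tau,\vartheta)$. Put

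$$H(\tau,\vartheta)=\tau+\omega^{-s}\cos(\omega\vartheta),\qquad\nu=\lceil s\log T\rceil,\qquad\omega=\pi e^4\sqrt{\nu T}.$$

The Hölder constants of $H$ on bounded sets are bounded uniformly in $\omega\ge1$.

Let $\vartheta_0$ be a multiple of $2\pi/\omega$ nearest to $1/2$, and let $\vartheta_j=\vartheta_0+j\pi/\omega$ for $0\le j\le\nu$. These points lie in $[1/4,3/4]$ for large $T$. Give $\vartheta_j$ weight $2^{1-\nu}\binom\nu j$. Let $\mathbb Q_\tau$ be the mixture over odd $j$, and $\mathbb Q'_\tau$ the mixture over even $j$. The target equals $\tau-\omega^{-s}$ on the first prior and is larger by $\Delta=2\omega^{-s}$ on the second. At $\tau=1/2$, all these laws have $\|\varphi\|^2=3/4$.

For a test with values in $[0,1]$, let $g(\vartheta)$ be its expectation, which is a polynomial in $\vartheta$. Take $\vartheta\in[1/4,3/4]$ and complex $y$ with $|y|^2=\nu/T$. Cauchy–Schwarz, applied to the polynomial likelihood ratio, gives

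$$|g(\vartheta+y)|\le\Big(1+\frac{|y|^2}{\vartheta(1-\vartheta)}\Big)^{T/2}\le e^{3\nu}.$$

Cauchy's estimate yields $|g^{(\nu)}(\vartheta)|\le(e^3\sqrt{\nu T})^\nu$. The expectations of the test under the two mixtures differ by $2^{1-\nu}$ times a $\nu$-th finite difference of $g$ with step $\pi/\omega$. Therefore

$$\operatorname{TV}(\mathbb Q_\tau,\mathbb Q_\tau')\le2^{1-\nu}(\pi/\omega)^\nu(e^3\sqrt{\nu T})^\nu\le e^{-\nu}\le T^{-s}.$$

Apply Lemma 4, with $N_1,N_0$ counting the outcomes one and zero on arm 1. It gives $2\varepsilon+T^{-s}\ge c\sqrt T\omega^{-s}$, which proves the claim.

**Part (b).** Let $\mathbb Q_\tau$ correspond to $\theta\equiv\tau$. Partition $[0,1]^d$ into $L$ equal cubes. On cube $i$, place a rescaled copy $g_i$ of one smooth, compactly supported, mean-zero bump, with height $cL^{-s/d}$. Let $\mathbb Q'_\tau$ be the mixture over $\theta=\tau+\sum_i\epsilon_ig_i$, with independent fair signs $\epsilon_i$.

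For small $c$, these curves belong to the model. Their target is $\tau^2+\Delta$, where $\Delta=\sum_i\int g_i^2\asymp L^{-2s/d}$. With independent copies $\epsilon_i'$ of the signs,

$$1+\chi^2(\mathbb Q_\tau'\|\mathbb Q_\tau)=\mathbb E\Big(1+\frac{\Delta\sum_i\epsilon_i\epsilon_i'}{L\tau(1-\tau)}\Big)^T\le\exp(CT^2\Delta^2/L).$$

Take $L=\lceil(C_2T)^{1/d}\rceil^d$. Then $\sqrt T\Delta\to0$, and the total variation distance is at most $C\sqrt T\Delta/\sqrt{C_2}$. For a large enough constant $C_2$, Lemma 4 gives $\varepsilon\ge c\sqrt T\Delta\asymp T^{1/2-2s/d}$. ∎

## C Auxiliary Lemmas

**Fact 1.** Let $c_T>0$ be deterministic. If a martingale has total conditional variance $o_p(c_T^2)$, then its partial sums are uniformly $o_p(c_T)$. Its squared increments over any deterministic partition into blocks total $o_p(c_T^2)$. A sum of nonnegative adapted variables is $o_p(c_T)$ if the sum of their conditional means is.

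To see this, stop just before the predictable sum exceeds a small multiple of the stated order. Then apply Doob's or Markov's inequality.

**Fact 2 (Burkholder–Rosenthal; Hall and Heyde, 1980, Theorem 2.11).** For martingale differences $\zeta_t$ with conditional variances $v_t$,

$$\mathbb E\max_j\Big|\sum_{t\le j}\zeta_t\Big|^4\le C\Big\{\mathbb E\Big(\sum_tv_t\Big)^2+\sum_t\mathbb E\zeta_t^4\Big\}.$$

In Lemmas 1 and 2, the increments $X_j(x)$ and the clock $q_j$ of Section 3.1 are adapted to a filtration $(\mathcal H_j)$ that is independent of $U$.

**Lemma 1 (Accuracy of calibration).** The statistic (3) is a pivot, and

$$\operatorname{err}(G)\le\delta^{-1}\sum_{j\le K}\mathbb E\big|\mathbb E[X_j(\psi)\mid\mathcal H_{j-1}]\big|.$$

*Proof.* The function $\Phi'\circ\Phi^{-1}$ has derivative $-\Phi^{-1}$, so it is concave. Thus $\gamma_j$ is concave, nonnegative and zero at both endpoints. The two caps bound its endpoint slopes, so it is $1/(2\delta)$-Lipschitz.

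Each step of (2) is therefore an increasing homeomorphism of $[0,1]$ that is nonincreasing in $x$. The same holds for the composition $\Lambda_x$. Hence $G$ is well defined and nonincreasing, and

$$\Pr\{G(\psi)\ge z\}=\Pr\{U\le\Lambda_\psi(\Phi(-z))\}=\mathbb E\Lambda_\psi(\Phi(-z)).$$

Now $\Lambda_\psi(p_0)-p_0=\sum_j\mathbf 1\{j\le J\}\gamma_j(p_{j-1})X_j(\psi)$. The coefficients are predictable and at most $1/\delta$. Taking expectations completes the proof. ∎

**Lemma 2 (Calibration preserves the sum).** Let $\delta\to0$ and $Q_K\overset p\to1$. For a deterministic sequence of values $x$, write $X_j=X_j(x)$. Suppose that $\max_j|\sum_{i\le j}X_i|=O_p(1)$, and that for every predictable array with $|a_j|\le1$,

$$\sum_{j\le K}a_j(X_j^2-q_j)=O_p(\delta^{1/2}). \tag{7}$$

Then $G(x)=\sum_{j\le J}X_j+o_p(1)$.

*Proof.* Fix $z$ and start (2) from $p_0=\Phi(z)$. Put $y_j=r_j\Phi^{-1}(p_j)$. Fix $M>|z|+1$, and let $J'$ be the minimum of $J$ and the first index with $|y_j|>M$. Constants below may depend on $M$.

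Consider a step $j\le J'$, and put $g_0=y_{j-1}/r_{j-1}$, so that $|g_0|\le M/\sqrt\eta$. The Mills ratio bound $\Phi'(g_0)\le(1+|g_0|)\Phi(-|g_0|)$ shows that the caps in (2) are inactive for small $\delta$. Thus $y_j=r_j\,g(X_j/r_{j-1})$, where

$$g(e)=\Phi^{-1}\{\Phi(g_0)+\Phi'(g_0)e\}.$$

Differentiation gives

$$g'=\exp\{(g^2-g_0^2)/2\},\qquad g''=g\,(g')^2,\qquad g'''=(1+2g^2)(g')^3.$$

By continuity, $g'\le2$ as long as $(1+|g_0|)|e|\le1/10$. This holds here for small $\delta$. Consequently,

$$g(e)=g_0+e+g_0e^2/2+O\{(1+g_0^2)|e|^3\}.$$

Also $r_j=r_{j-1}-q_j/(2r_{j-1})+O(q_j^2/r_{j-1}^3)$. Multiplying the two expansions gives

$$y_j=y_{j-1}+X_j+\frac{y_{j-1}}{2r_{j-1}^2}(X_j^2-q_j)+O\big\{\delta\eta^{-2}(X_j^2+q_j)\big\}.$$

Sum over $j\le J'$. By (7), the third terms total $O_p(\delta^{1/2}/\eta)$. Taking $a_j=1$ in (7) gives $\sum_jX_j^2=O_p(1)$, so the last terms total $O_p(\delta/\eta^2)$. Both totals vanish, since $\eta=\delta^{1/4}$. As $r_0\to1$,

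$$y_{J'}=z+\sum_{j\le J'}X_j+o_p(1).$$

The maximal partial sum is tight, so the limiting probability of $|y_{J'}|>M$ is arbitrarily small for large $M$. Hence $y_J=z+S+o_p(1)$, where $S=\sum_{j\le J}X_j$.

By (3), $G(x)\ge-z$ if and only if $r_J\Phi^{-1}(U)\le y_J$. Since $Q_J\ge\min(1,Q_K)$, we have $r_J\overset p\to0$. For every $z$ and $\epsilon>0$, the events

$$\{G(x)\ge-z,\ S<-z-\epsilon\}\quad\text{and}\quad\{G(x)<-z,\ S>-z+\epsilon\}$$

therefore have vanishing probability. Tightness of $S$ and a finite grid of values of $z$ finish the proof. ∎

**Lemma 3 (Criterion for Wald-equivalence).** Suppose Assumptions 1 and 2 hold, possibly for an enlarged filtration, and let $\mathcal H_j$ be this filtration at the end of block $j$. Let $\delta=3/k$, where $k\to\infty$ and $k\le\lceil\log T\rceil$. Suppose the blocks are deterministic, have length at most $\delta^3T$, and cover the first $T-o(T)$ rounds. At $x=\psi+u/\sqrt T$, write the adapted increments as

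$$X_j(x)=T^{-1/2}\sum_{t\in\mathcal B_j}h_t\{w_t\varphi(Z_t)+\psi-x\}+R_j. \tag{8}$$

If $\sum_jR_j^2=O_p(\delta)$ and $\max_j|\sum_{i\le j}R_i|=o_p(1)$, then $G(x)-W_T(x)\overset p\to0$.

*Proof.* Put $\zeta_t=T^{-1/2}h_tw_t\varphi(Z_t)$, $M_j=\sum_{\mathcal B_j}\zeta_t$ and $v_j=\sum_{\mathcal B_j}\zeta_t^2$. By Doob's inequality, the maximal partial sum of the $X_j$ is tight. We verify (7) by comparing $X_j^2$, $M_j^2$, $v_j$ and $q_j$.

First, $\sum_j(X_j-M_j)^2=O_p(\delta)$ and $\sum_jM_j^2=O_p(1)$. Cauchy–Schwarz gives $\sum_j|X_j^2-M_j^2|=O_p(\delta^{1/2})$.

Second, Fact 2 and Cauchy–Schwarz give $\mathbb EM_j^4+\mathbb Ev_j^2\le C(|\mathcal B_j|/T)^2$. These bounds total $O(\delta^3)$. The variables $M_j^2-v_j$ are martingale differences, so $\sum_ja_j(M_j^2-v_j)=O_p(\delta^{3/2})$.

Third, by the definition of $q_j$,

$$\sum_j|q_j-v_j|\le\frac1T\sum_th_t^2w_t^2|\hat\varphi_t^2-\varphi^2|(Z_t)+\delta^{-2}\sum_jv_j^2=O_p(\delta).$$

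Here the first term is bounded using Assumption 2, Fact 1 and Cauchy–Schwarz. This proves (7).

By Doob's inequality, $\sum_{t\le t'}(\zeta_t^2-h_t^2\sigma_t^2/T)=o_p(1)$ uniformly in $t'$. Thus the clock agrees uniformly with the partial sums of $h_t^2\sigma_t^2/T$, up to $o_p(1)$. In particular $Q_K\overset p\to1$, and Lemma 2 gives $G(x)=\sum_{j\le J}X_j+o_p(1)$.

It remains to restore the rounds after block $J$. Since $\sigma_t^2\le B\|\varphi\|^2$, Assumption 2 forces $\|\varphi\|\ge c$ for large $T$. The fourth moment bound and Hölder's inequality then give $P|\varphi|\ge c$. By (1), $\sigma_t\ge P|\varphi|$, so $h_t^2\sigma_t^2\ge c$. Because $Q_K-Q_J=o_p(1)$, only $o_p(T)$ rounds follow block $J$. Their drift is $o_p(1)$. So is their martingale sum, by Doob's inequality on the last $\epsilon T$ rounds followed by $\epsilon\downarrow0$. ∎

**Lemma 4 (An undetectable shift forces coverage error).** For $\tau\in[1/4,3/4]$, let $\mathbb Q_\tau$ and $\mathbb Q'_\tau$ be mixtures of laws $P^{\otimes T}$ with $P\in\mathcal M$. Suppose that:

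1. the target equals $f(\tau)$ on the first prior and $f(\tau)+\Delta$ on the second, where $1/2\le f'\le2$ and $0<\Delta\le T^{-1/2}$;
2. $\operatorname{TV}(\mathbb Q_\tau,\mathbb Q'_\tau)\le\gamma$;
3. $d\mathbb Q_\tau/d\mathbb Q_{1/2}=(2\tau)^{N_1}(2-2\tau)^{N_0}$, for counts with $N_0+N_1\le T$ and $\mathbb E_{\mathbb Q_{1/2}}(N_1-N_0)^2\le T$.

If a pivot $G$ satisfies (5) on the support of the prior defining $\mathbb Q_{1/2}$, then its one-sided error $\varepsilon$ satisfies $2\varepsilon+\gamma\ge c_R\sqrt T\Delta$ for large $T$. The constant $c_R>0$ depends only on $R$.

*Proof.* Let $E_\tau=\{G(f(\tau))>z\ge G(f(\tau)+\Delta)\}$. Accuracy under the two priors, together with condition 2, gives

$$\mathbb Q_\tau\{G(f(\tau))>z\}\le\Phi(-z)+\varepsilon,\qquad\mathbb Q_\tau\{G(f(\tau)+\Delta)>z\}\ge\Phi(-z)-\varepsilon-\gamma.$$

By monotonicity, $\mathbb Q_\tau(E_\tau)\le2\varepsilon+\gamma$.

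Let $x^*=\sup\{x:G(x)>z\}$, and let $\mathcal E$ be the event that $|x^*-f(1/2)|\le R/\sqrt T$ and $|N_1-N_0|\le2\sqrt T$. By (5) and Chebyshev's inequality, $\mathbb Q_{1/2}(\mathcal E)\ge1/4$.

Put $\mathcal T=\{\tau:|\tau-1/2|\le2(R+1)/\sqrt T\}$. On $\mathcal E$, expanding the logarithm shows that the likelihood ratio in condition 3 is at least a constant $c'_R>0$ throughout $\mathcal T$. Also, $E_\tau$ occurs whenever $x^*-\Delta<f(\tau)<x^*$. On $\mathcal E$, these values of $\tau$ lie in $\mathcal T$ and have Lebesgue measure at least $\Delta/2$. By Fubini's theorem,

$$\frac{4(R+1)}{\sqrt T}(2\varepsilon+\gamma)\ge\int_{\mathcal T}\mathbb Q_\tau(E_\tau)\,d\tau\ge\frac{c_R'\Delta}8 .$$

This is the claimed bound. ∎
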